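# Passivity and the perceptron convergence theorem for multistate stochastic synapses

Claude

*Autonomous unpublished manuscript*

A perceptron with binary synapses learns linearly separable patterns, in any order and from any initial state, if the synapses are numerous and switch with small probability after errors. We ask which synapses with more than two states share this guarantee. We consider finite-state Markov synapses which forget their initial state and whose mean efficacy grows with the share of potentiating events. We prove that the guarantee holds if and only if the synapse is passive and satisfies a nondegeneracy condition. Passivity means that under periodic stimulation the excess of potentiation and the excess of efficacy are never negatively correlated. It holds, together with nondegeneracy, for every ladder of equally spaced levels with a log-concave equilibrium, including hard and soft bounds. Hidden states can destroy it. With inhibition at half the maximal efficacy, the serial synapse has the guarantee with two or four states, but not with six or more. In the latter case, for every sufficiently small learning rate, there are separable patterns, a cyclic order and an initial state for which, with high probability, every response is wrong for a time exponential in the number of inputs. Three equally spaced levels can also fail.

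## I. INTRODUCTION

The classical perceptron convergence theorem assumes that synaptic weights add up their modifications without loss [1]. A synapse with finitely many states cannot do so, and it forgets [2]. Senn and Fusi showed that convergence can survive this forgetting, both for analog synapses with soft bounds [3] and for binary synapses with stochastic transitions [4]. They used global inhibition, a small neuronal threshold, slow learning and, in the binary case, many input neurons. In Sec. IV D of [4] they add that the theorem extends to general discrete-valued synapses, without specifying the transitions or giving a proof.

Many such synapses are now in use. Some have several levels of efficacy with hard or soft bounds [5]. Others hide several internal states behind a binary efficacy, as in the cascade model [6] and the serial model [7]. A general theory treats a synapse as a pair of Markov matrices and bounds its memory curve, the trace left by one plasticity event [8]. These works concern the retention of memories. Error-driven learning with hidden states was studied numerically in [9], on an extensive number of random patterns. To our knowledge it has not been asked which finite-state synapses obey the convergence theorem.

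We answer this question with a necessary and sufficient condition on the response of a single synapse to periodic stimulation. We then evaluate the condition for standard models. The remark in [4] turns out to be true for equally spaced ladders with saturating transitions, and false in general. The counterexamples have a fixed separation margin, and they persist when learning is slowed down or inputs are added.

The condition is a form of passivity, a notion from the theory of dissipative systems [10]. Passivity is known to bound the regret of continuous-time learning dynamics [11]. Passivity of the linearized dynamics is also known to be necessary for stability in certain classes of games [12,13]. These are the closest results we know. Our setting differs in that the feedback must come from a fixed, separable set of binary patterns, and the linearized dynamics does not decide the question. The main technical step is to prove passivity for ladders under stimulation of arbitrary amplitude.

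Section II defines the model. Section III states the criterion, outlines its proof and applies it. Section IV discusses its scope. The three theorems are proved in Appendices A, B and C.

## II. MODEL

### A. Network model

An output neuron receives a pattern $\xi\in\{0,1\}^N$ through excitatory synapses with efficacies $J_j\in[0,1]$, together with global inhibition of strength $g$. Its total current is

$$h=\frac1N\sum_{j=1}^N (J_j-g)\,\xi_j .$$

Each synapse occupies one of finitely many states, and state $k$ has efficacy $w_k$. Different states may have the same efficacy.

### B. Local stochastic learning rule

The patterns belong to two classes $\mathcal C^+$ and $\mathcal C^-$. As in [4], a presentation triggers an *update* if

$$\xi\in\mathcal C^+\text{ and }h\le\theta_o+\delta_o,\qquad\text{or}\qquad \xi\in\mathcal C^-\text{ and }h\ge\theta_o-\delta_o. \tag{1}$$

In an update, each synapse with $\xi_j=1$ is selected independently with probability $q$. A selected synapse makes one transition according to a stochastic matrix $M^+$ (potentiation, if $\xi\in\mathcal C^+$) or $M^-$ (depression, if $\xi\in\mathcal C^-$). We write

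$$W^\pm=M^\pm-\mathbb 1,\qquad W_r=rW^++(1-r)W^-,\qquad B=W^+-W^- .$$

Distributions over states are row vectors. We assume throughout:

- **(S1)** For each of $M^+$ and $M^-$, some state can be reached from all states.
- **(S2)** The mean efficacy $\bar w(r)$ in the equilibrium of $W_r$ is strictly increasing on $[0,1]$, and $\bar w(0)<g<\bar w(1)$.

By (S1) the equilibrium is unique (Appendix A 1), and hence continuous in $r$. There is therefore a unique *balance point* $s\in(0,1)$ with $\bar w(s)=g$. We denote the equilibrium of $W_s$ by $\pi$. Positive constants $c,C$ depend only on the synapse and on $g$, and may change from line to line.

A *ladder* has states $0,\dots,K$ with $0=w_0\le\dots\le w_K=1$. Potentiation moves $k-1$ to $k$ with probability $\alpha_k>0$, and depression moves $k$ to $k-1$ with probability $\beta_k>0$. Otherwise the state is unchanged. The equilibrium of $W_r$ is proportional to $[r/(1-r)]^k\prod_{l\le k}\alpha_l/\beta_l$, so every ladder satisfies (S1) and (S2) for all $g\in(0,1)$. The synapse of [4] is the ladder with $K=1$.

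### C. On-line learning scenario

Let $0<\epsilon\le1$ and $\delta\ge0$. A set of $p$ patterns is *$(\epsilon+\delta)$-separable with threshold $\theta$* if some $S\in[-1,1]^N$ satisfies

$$\pm\left(S\cdot\xi/N-\theta\right)>\epsilon+\delta\qquad\text{for all }\xi\in\mathcal C^\pm .$$

The neuron uses $\theta_o=\varrho\theta$ and $\delta_o=\varrho\delta$, with a scaling factor $\varrho>0$. The patterns are presented in rounds, each of which covers the whole set. A bound on the number of updates is then also a bound on the number of rounds needed to learn the set.

We say that a synapse *obeys the convergence theorem* at inhibition $g$ if the following holds. For every $\epsilon$ there is a $\varrho>0$ such that, for all sufficiently small $q$, there is an $n_o$ for which the probability of more than $n_o$ updates tends to 0 as $N\to\infty$. This must hold for each fixed $p$, uniformly over $\theta$, $\delta$, the separable sets, the orders of presentation and the initial states.

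## III. RESULTS

### A. Which synapses learn linearly separable patterns

Consider one synapse which receives plasticity events at unit rate, an event at time $t$ being potentiating with probability $r(t)$. Its state distribution obeys

$$\dot P=P\,W_{r(t)}. \tag{2}$$

A *cycle* is a measurable periodic function $r(t)\in[0,1]$. For each cycle, Eq. (2) has a unique periodic solution, with mean efficacy $J(t)=P(t)w$. Writing $\langle\cdot\rangle$ for the average over a period, we set

$$\bar r=\langle r\rangle,\qquad m=\langle J-g\rangle,\qquad D=\big\langle (r-s)(J-g)\big\rangle. \tag{3}$$

The synapse is *passive* if $D\ge0$ for every cycle.

Different synapses of a neuron receive different stimulation. A *mixture* is a finite list of cycles with positive weights $\lambda_i$ summing to 1. Its $D$ and $m$ are the weighted averages, and its *imbalance* is $I=\sum_i\lambda_i|\bar r_i-s|$. A passive synapse is *nondegenerate* if

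$$\Gamma(\eta):=\inf\{D+|m| : \text{mixtures with } I\ge\eta\}>0\qquad\text{for all }\eta>0 .$$

Both properties hold if the synapse is *strictly passive*, by which we mean that $D\ge c(\bar r-s)^2$ for every cycle. Indeed, Jensen's inequality then gives $D\ge cI^2$ for every mixture.

**Theorem 1.** *A synapse satisfying (S1) and (S2) obeys the convergence theorem if and only if it is passive and nondegenerate. More precisely:*

*(a) Suppose it is passive and nondegenerate. For every $\epsilon$ there is a $\varrho_o>0$ with the following property. Let $\varrho\le\varrho_o$, $q\le c\varrho\epsilon$ and $n_o=\lceil C/(q\varrho\epsilon)\rceil$. Then for any $(\epsilon+\delta)$-separable set of $p$ patterns, any order and any initial state, there are fewer than $n_o$ updates with probability at least*

$$1-2n_o\,p^{n_o}e^{-c(\varrho\epsilon)^2N}.$$

*For a strictly passive synapse one can take $\varrho_o=c\epsilon$.*

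*(b) Otherwise there is an $\epsilon>0$ with the following property. For every $\varrho>0$ and all sufficiently small $q$ there are $p$ and $c'>0$ such that, for all large $N$, one can find*

- *a set of $p$ patterns which is $(\epsilon+\delta)$-separable with $\delta=\epsilon$ and $\theta=0$,*
- *a fixed cyclic order of presentation, and*
- *an initial state,*

*for which each of the first $e^{c'N}$ presentations triggers an update, with probability at least $1-e^{-c'N}$. If the synapse is not passive, $h$ has the wrong sign at each of these presentations, so that the failure also occurs with $\delta_o=0$.*

For a strictly passive synapse we may take $\varrho\sim\epsilon$ and $q\sim\epsilon^2$, which gives $O(\epsilon^{-4})$ updates. For binary synapses, the parameters in [4] give $O(\epsilon^{-12})$. Unlike the estimate stated in [4], our failure probability depends on $p$. It is exponentially small in $N$ whenever $\ln p=o(N)$. It can therefore also be summed over the $N$ neurons of a clamped recurrent network.

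### B. Outline of the proof

#### 1. Endless learning produces a forbidden mixture

The stop-learning condition (1) correlates the synapses. However, there are only $p^{n}$ possible sequences of $n$ updates, and along each fixed sequence the synapses are independent. For large $N$ the currents are therefore close to their means along all these sequences at once.

A long sequence of updates subjects each synapse to a long word of potentiations and depressions. Repeating this word turns it into a cycle, and the $N$ cycles form a mixture. Separability forces this mixture to be imbalanced. Condition (1) says that the synapses are, on average, weak when potentiated and strong when depressed. This forces $D+|m|$ to be of order $\varrho$ at most, which is impossible for small $\varrho$.

#### 2. A forbidden mixture produces endless learning

Conversely, a synapse which is not passive has a mixture in which the mean efficacy is below $g$ during potentiation and above $g$ during depression. We assign a group of inputs to every phase of every cycle in this mixture. A pattern of $\mathcal C^+$ activates the groups which are due for potentiation. The next pattern, in $\mathcal C^-$, activates those due for depression.

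Since all phases are always represented, every pattern of $\mathcal C^+$ evokes the same negative mean current, and every pattern of $\mathcal C^-$ the same positive one. The resulting errors advance each group by one phase, and the situation repeats. The imbalance of the mixture supplies the separating vector.

### C. Learning with multilevel synapses

**Theorem 2.** *A ladder with equally spaced efficacies $w_k=k/K$ and with*

$$\alpha_1/\beta_1\ge\alpha_2/\beta_2\ge\dots\ge\alpha_K/\beta_K \tag{4}$$

*is strictly passive for every $g\in(0,1)$. It therefore obeys the convergence theorem.*

Condition (4) says that the equilibrium distribution is log-concave. It holds whenever potentiation does not become easier, and depression does not become harder, as the synapse strengthens. This covers binary synapses, hard bounds (constant $\alpha_k$ and $\beta_k$), and discrete versions of the soft bounds in [5].

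The proof constructs a storage function, that is, a function $V(P)$ which can grow at most at a rate proportional to $(r-s)(J-g)$. Our $V$ plays the role of a squared transport distance from $P$ to $\pi$, with displacement measured by the mean of a Poisson number of steps. It was suggested by the inequality which controls the Wasserstein distance along diffusions with a log-concave equilibrium [14]. No result from that theory is used.

### D. Learning with hidden states

The *memory curve* of a synapse is

$$F(t)=\pi B\,e^{tW_s}w .$$

It is the difference in mean efficacy between a potentiated and a depressed synapse after a time $t$ of balanced stimulation. Up to normalization it is the quantity studied in [5,6,8].

The *serial synapse* with $2d$ states is the ladder with all $\alpha_k=\beta_k=1$, whose lower $d$ states have efficacy 0 and whose upper $d$ states have efficacy 1. It has the state diagram of the bounded clipped perceptron in [9].

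**Theorem 3.**

*(a) If a synapse satisfying (S1) and (S2) obeys the convergence theorem, then $\int_0^\infty F(t)\cos\omega t\,dt\ge0$ for all $\omega$.*

*(b) The serial synapse with six or more states is not passive for any $g\in(0,1)$. At $g=1/2$, the serial synapses with two and four states are strictly passive.*

*(c) Fix $g\in(0,1)$ with $g\ne1/2$. The ladder with efficacies $0,\frac12,1$ and with $\alpha_1=\beta_2=b$, $\alpha_2=\beta_1=1$ is not passive if $b$ is small enough. It nevertheless satisfies the inequality in (a).*

The two failures have different causes. In the serial synapse, the hidden states delay the efficacy by more than a quarter period at some frequency. In the three-level synapse, crossing from one end to the other requires two consecutive events of the same kind. A minority of potentiating events can then make the synapse stronger than $g$, provided they arrive in blocks. This effect is nonlinear and invisible in the memory curve.

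The serial synapse satisfies (4), and the synapse in (c) is equally spaced. Hence neither hypothesis of Theorem 2 can be dropped. Moreover, $s$ and $D$ depend continuously on $w$, so the failure in (b) persists when the efficacies are perturbed slightly to make them all distinct.

## IV. DISCUSSION

### A. Memory versus learning

Synapse models are usually compared by the height and the duration of their memory curve. Theorem 3(a) adds a constraint on its shape: $F(|t|)$ must be a positive definite function. In particular, a decaying memory curve cannot start with a plateau on which $F'(0)=F''(0)=0$. The serial synapse has such a plateau because its hidden states protect a recent memory. The same protection makes it react too late to an error signal.

For hardware synapses, the criterion suggests a test on a single device. One drives it with periodic trains of potentiating and depressing pulses and measures $D$. If the device fits the model of Sec. II and some train gives $D<0$, then Appendix A 4 converts that train into a separable task on which learning fails.

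### B. Scope of the results

Like the theorems in [1,4], our guarantee covers every order of presentation and every initial state, and the counterexamples use this freedom. Their initial state is easy to reach. It is enough to present the same patterns for a fixed number of rounds with every presentation triggering an update (Appendix A 4). Their order, however, is essential to the construction, and their number of patterns depends on $q$.

We make no claim about failure under randomly shuffled presentations. We have also not decided whether the cascade model [6] is passive.

## APPENDIX A: PROOF OF THEOREM 1

### 1. Forgetting

Let $\Phi(t,t')$ be the transition matrix of Eq. (2) for an arbitrary $r$. In a time interval of length 2, one kind of event, say potentiation, has total intensity $\tau\in[1,2]$. The other kind then has intensity at most 1, and is absent with probability at least $e^{-1}$. Given its absence, the transition matrix is $e^{\tau W^+}$. By (S1), this matrix has a column which is bounded below by a positive constant, uniformly in $\tau\in[1,2]$. Doeblin's argument gives

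$$\|x\,\Phi(t,t')\|_1\le Ce^{-c(t'-t)}\|x\|_1\qquad\text{whenever }\textstyle\sum_kx_k=0. \tag{A1}$$

A cycle has a periodic solution because its transition matrix over one period has an invariant distribution. By (A1) this solution is unique.

### 2. Words and cycles

A word $\sigma_0\dots\sigma_{L-1}$ in the letters $\pm$ defines a *word cycle* of period $qL$. On $[lq,(l+1)q)$ we put $r=1$ if $\sigma_l=+$, and $r=0$ otherwise. Let $P(t)$ be its periodic solution.

A synapse which receives the updates $\sigma_0,\sigma_1,\dots$, continued periodically, has distributions $P^{(l+1)}=P^{(l)}(\mathbb 1+qW^{\sigma_l})$. Each step differs from the flow of Eq. (2) by a vector with zero sum and norm $O(q^2)$. Propagating these errors with (A1) gives, for $t\in[lq,(l+1)q]$,

$$\|P^{(l)}-P(t)\|_1\le Cq+Ce^{-cql}\,\|P^{(0)}-P(0)\|_1. \tag{A2}$$

For cycles and mixtures we define

$$A^+=\langle r(J-g)\rangle=D+sm,\qquad A^-=\langle(1-r)(J-g)\rangle=-D+(1-s)m. \tag{A3}$$

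Thus $D=(1-s)A^+-sA^-$.

Every cycle $r$ can be approximated by word cycles $r_q$, in the sense that $\bar r$ and $A^\pm$ converge as $q\to0$. To see this, let $T$ be its period and put $L=\lfloor T/q\rfloor$. Choose the word whose first $l$ letters contain $\lfloor q^{-1}\int_0^{lq}r\rfloor$ plus signs, for each $l\le L$. Then $\int_0^t(r_q-r)=O(q)$ on $[0,T]$.

The periodic solutions $P_q$ are uniformly Lipschitz, so an integration by parts gives $\int_0^t(r_q-r)P_q\to0$ uniformly on $[0,T]$. Every uniform limit of the $P_q$ is therefore the periodic solution for $r$, and the averages converge.

### 3. Passive nondegenerate synapses stop learning

Put $n=n_o$, $\kappa=\min(s,1-s)$ and $\zeta=\kappa\varrho\epsilon/4$.

Generate the transitions from independent uniform random variables, one for each synapse and each update number. For a fixed sequence of patterns, applied as updates regardless of (1), the synapses are independent. By Hoeffding's inequality [15], the current at a given update deviates from its mean by more than $\zeta$ with probability at most $2e^{-2\zeta^2N}$. Outside an event of probability $2np^ne^{-2\zeta^2N}$, no such deviation occurs in any sequence of length $n$. We show that there are then fewer than $n$ updates.

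Suppose that $n$ updates occur, and let $f$ be the fraction of them which are potentiating. Synapse $j$ is active in $n_j$ of them. Their signs form a word, and we give its word cycle the weight $\lambda_j=n_j/(nN)$, omitting it if $n_j=0$. Any remaining weight goes to the constant cycle $r\equiv s$, which contributes nothing to $A^\pm$ or $I$.

Sum the mean of $J_j-g$ over the potentiating updates in which synapse $j$ is active. By (A2), the result differs by $O(qn+1/q)$ from $n_j$ times the $A^+$ of its word cycle. The same holds for depression and $A^-$. Summing over $j$, dividing by $nN$ and using (1), we find for the mixture

$$A^+\le\varrho f(\theta+\delta)+E,\qquad A^-\ge\varrho(1-f)(\theta-\delta)-E, \tag{A4}$$

where $E=\zeta+C[q+1/(qn)]$. With suitable constants in the theorem, $E\le\kappa\varrho\epsilon/2$.

Summing the separability conditions over the same updates gives

$$\sum_j\lambda_jS_j\bar r_j\ge f(\theta+\delta+\epsilon),\qquad \sum_j\lambda_jS_j(1-\bar r_j)\le(1-f)(\theta-\delta-\epsilon). \tag{A5}$$

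Let $\Theta=(1-s)f(\theta+\delta)-s(1-f)(\theta-\delta)$. In each of (A4) and (A5), take $1-s$ times the first inequality minus $s$ times the second. This yields

$$D\le\varrho\Theta+E,\qquad I\ge\sum_j\lambda_jS_j(\bar r_j-s)\ge\Theta+\kappa\epsilon .$$

With passivity we obtain $0\le D\le\varrho(I-\kappa\epsilon/2)$, and hence

$$I\ge\kappa\epsilon/2,\qquad D\le\varrho I\le\varrho. \tag{A6}$$

The left sides in (A5) have modulus at most 1, so (A4) gives $A^+\le2\varrho$ and $A^-\ge-2\varrho$. By (A3) and $D\ge0$, this implies $|m|\le2\varrho/\kappa$. Therefore $\Gamma(\kappa\epsilon/2)\le3\varrho/\kappa$, which is false for small $\varrho$.

If the synapse is strictly passive, then $cI^2\le D\le\varrho I$. This contradicts $I\ge\kappa\epsilon/2$ as soon as $\varrho<c\kappa\epsilon/2$. Part (a) follows.

### 4. All other synapses can be trapped

*Choice of a mixture.* Suppose first that some cycle has $D<0$. If its $m$ is nonzero, consider the constant cycle $r\equiv s-\tau\,\mathrm{sgn}\,m$ with small $\tau>0$. By (S2), its mean $m'$ has the sign opposite to $m$, and its $D$ equals $\tau|m'|$. Mix the two cycles in the ratio $|m'|:|m|$. The mixture has zero mean, and its $D$ is a positive multiple of $D+\tau|m|$, which is negative for small $\tau$.

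In either case (A3) gives a mixture with $A^+<0<A^-$. Adding the cycle $r\equiv1$ with a small weight preserves these inequalities and makes $\eta:=I$ positive. We put $\epsilon=\delta=\eta/8$ and $\delta'=0$.

Suppose instead that the synapse is passive and $\Gamma(\eta)=0$ for some $\eta>0$. We put $\epsilon=\delta=\eta/8$ and $\delta'=\varrho\delta$, and use $|A^\pm|\le D+|m|$.

In both situations we have a mixture with

$$I\ge\eta,\qquad A^+<\delta',\qquad A^->-\delta'. \tag{A7}$$

*The separating vector.* Put $S_i=\mathrm{sgn}(\bar r_i-s)$ and $S_0=-\sum_i\lambda_iS_i$. Halve all weights, and add the cycle $r\equiv s$ with index 0 and weight $1/2$. The new mixture still satisfies the bounds on $A^\pm$ in (A7). It has $\sum_i\lambda_iS_i=0$, and therefore

$$\sum_i\lambda_iS_i\bar r_i=-\sum_i\lambda_iS_i(1-\bar r_i)\ge\eta/2>\epsilon+\delta. \tag{A8}$$

Now replace each cycle by an approximating word cycle, with word $\sigma^i$ and periodic solution $P^i$. For all small $q$, the strict bounds on $A^\pm$ and on the two sums in (A8) hold with a slack $3\zeta>0$ which does not depend on $q$.

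*The patterns.* Let $L$ be the least common period of the periodically continued words. For each $i$ and each phase $\tau\in\mathbb Z_L$, take a group of $\lfloor\lambda_iN/L\rfloor$ inputs. The remaining inputs are always silent. For $l\in\mathbb Z_L$, let $\xi^{l,\pm}\in\mathcal C^\pm$ activate exactly the groups $(i,\tau)$ with $\sigma^i_{l+\tau}=\pm$.

Give the inputs in group $(i,\tau)$ the weight $S_i$. As $N\to\infty$,

$$S\cdot\xi^{l,+}/N\to\sum_i\lambda_iS_i\bar r_i,\qquad S\cdot\xi^{l,-}/N\to\sum_i\lambda_iS_i(1-\bar r_i).$$

For large $N$, these $p=2L$ patterns are therefore $(\epsilon+\delta)$-separable with $\theta=0$.

*The dynamics.* Present the patterns cyclically in the order $\xi^{0,+},\xi^{0,-},\xi^{1,+},\xi^{1,-},\dots$. Choose initial states whose empirical distribution in group $(i,\tau)$ tends to $P^i(\tau q)$ as $N\to\infty$.

Consider first the process in which every presentation is an update. Each group is active in exactly one of $\xi^{l,+}$ and $\xi^{l,-}$, so group $(i,\tau)$ receives the word $\sigma^i$ shifted by $\tau$. By (A2), its mean distribution before its $l$th update, counted from 0, is within $O(q)+o(1)$ of $P^i((l+\tau)q)$. This holds uniformly in $l$, and $o(1)$ refers to $N\to\infty$.

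Summing over $\tau$ covers a full period. Every presentation from $\mathcal C^\pm$ therefore has mean current $A^\pm+O(q)+o(1)$. For small $q$ and large $N$, the means lie below $\delta'-2\zeta$ on $\mathcal C^+$ and above $-\delta'+2\zeta$ on $\mathcal C^-$.

The synapses of this process are independent. By Hoeffding's inequality, with probability at least $1-e^{-\zeta^2N}$, the first $e^{\zeta^2N}$ presentations all have $h<\delta'$ on $\mathcal C^+$ and $h>-\delta'$ on $\mathcal C^-$. On this event, condition (1) holds at each of them, so the actual learning process coincides with the one just considered. This proves part (b). ∎

By (A2), the same estimate holds from any initial state after a number of rounds of unconditional updates which does not depend on $N$.

## APPENDIX B: PROOF OF THEOREM 2

### 1. Dynamics of the tails

For $k=1,\dots,K$ put

$$\gamma_k=\frac{\pi_k}{\pi_{k-1}},\qquad \phi_k=s\alpha_k\pi_{k-1}=(1-s)\beta_k\pi_k,\qquad a_k=\sum_{l\ge k}(P_l-\pi_l),$$

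and let $a_{K+1}=0$. By (4), $\gamma_1\ge\dots\ge\gamma_K$. Equal spacing gives $\sum_ka_k=K(J-g)$. Equation (2) becomes

$$\frac{\dot a_k}{\phi_k}=\frac rs\,\frac{P_{k-1}}{\pi_{k-1}}-\frac{1-r}{1-s}\,\frac{P_k}{\pi_k}. \tag{B1}$$

### 2. Poisson displacements

Let $X$ have distribution $\pi$, and let $Y_y$ be an independent Poisson variable with mean $y$. Define

$$u_k(z)=\begin{cases}\Pr(X+Y_{z/\pi_{k-1}}\ge k)-\Pr(X\ge k),&z\ge0,\\[2pt] \Pr(X-Y_{|z|/\pi_k}\ge k)-\Pr(X\ge k),&z\le0.\end{cases}$$

On the two branches, with the respective Poisson variables $Y$,

$$u_k'(z)=\frac{\Pr(X+Y=k-1)}{\pi_{k-1}}\qquad\text{and}\qquad u_k'(z)=\frac{\Pr(X-Y=k)}{\pi_k}.$$

Thus $u_k$ is continuously differentiable, with $u_k(0)=0$, $u_k'(0)=1$ and $0<u_k'\le\Lambda:=1/\min_l\pi_l$. Its range is the open interval from $-\Pr(X\ge k)$ to $\Pr(X<k)$. This interval contains $a_k$ whenever all $P_l$ are positive.

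Let $U_k(z)=\int_0^zu_k$, let $U_k^*(a)=\sup_z[az-U_k(z)]$ be its convex conjugate, and put

$$R_k(a,z)=U_k(z)+U_k^*(a)-az .$$

Then $R_k(a,z)=0$ if $a=u_k(z)$. Evaluating the supremum at $z+[a-u_k(z)]/\Lambda$ shows that in general

$$R_k(a,z)\ge\frac{[a-u_k(z)]^2}{2\Lambda}. \tag{B2}$$

### 3. Using log-concavity

We claim that for all real $y$,

$$u_k(\pi_ky)\le\pi_ky+\frac{U_k(\pi_ky)}{\pi_k}-\frac{U_{k+1}(\pi_{k+1}y)}{\pi_{k+1}}. \tag{B3}$$

Here and below, terms with index $K+1$ are omitted. Both sides vanish at $y=0$. The derivative of the right side minus the left side is

$$\big[\pi_k+u_k(\pi_ky)-u_{k+1}(\pi_{k+1}y)\big]-\pi_ku_k'(\pi_ky). \tag{B4}$$

For $y\le0$, both $u_k$ and $u_{k+1}$ involve $Y=Y_{|y|}$. The bracket equals $\Pr(X-Y=k)$, and so does the last term. Hence (B3) is an equality.

For $y\ge0$, the term $u_k$ involves $Y=Y_{\gamma_ky}$, while $u_{k+1}$ involves a Poisson variable with mean $\gamma_{k+1}y\le\gamma_ky$. Therefore

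$$u_{k+1}(\pi_{k+1}y)\le\Pr(X+Y\ge k+1)-\Pr(X\ge k+1),$$

which is also true for the omitted term at $k=K$. The bracket in (B4) is thus at least $\Pr(X+Y=k)$. The last term equals $\gamma_k\Pr(X+Y=k-1)$. Since $\pi_l\ge\gamma_k\pi_{l-1}$ for all $l\le k$, with $\pi_{-1}=0$, conditioning on $Y$ gives

$$\Pr(X+Y=k)\ge\gamma_k\Pr(X+Y=k-1).$$

So (B4) is nonnegative, and (B3) follows.

### 4. Depression and potentiation

Let all $P_l$ be positive, and put $z_k=u_k^{-1}(a_k)$. We show that

$$\sum_k\frac{P_k}{\pi_k}z_k\ge\sum_ka_k+c\|a\|^2,\qquad \sum_k\frac{P_{k-1}}{\pi_{k-1}}z_k\le\sum_ka_k-c\|a\|^2. \tag{B5}$$

Put $y_k=z_k/\pi_k$ and $y_0=0$. We have $P_k=\pi_k+a_k-a_{k+1}$, and by the definition of $R_k$,

$$a_ky_k=\frac{U_k(\pi_ky_k)+U_k^*(a_k)}{\pi_k},$$

$$a_{k+1}y_k=\frac{U_{k+1}(\pi_{k+1}y_k)+U_{k+1}^*(a_{k+1})-R_{k+1}(a_{k+1},\pi_{k+1}y_k)}{\pi_{k+1}}.$$

Inserting these identities and using (B3) at $y=y_k$ gives

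$$P_ky_k\ge a_k+\frac{U_k^*(a_k)}{\pi_k}-\frac{U_{k+1}^*(a_{k+1})}{\pi_{k+1}}+\frac{R_{k+1}(a_{k+1},\pi_{k+1}y_k)}{\pi_{k+1}}.$$

The middle terms telescope. Since $U_1^*(a_1)=R_1(a_1,0)$, we obtain

$$\sum_kP_ky_k\ge\sum_ka_k+\Delta,\qquad \Delta=\sum_{k=1}^K\frac{R_k(a_k,\pi_ky_{k-1})}{\pi_k}.$$

By (B2) and $|u_k(z)|\le\Lambda|z|$, we have $|a_k|\le C(\sqrt\Delta+|y_{k-1}|)$. Also $|y_k|\le C|a_k|$ when $a_k$ is small. If $\Delta$ is below a suitable constant, induction from $y_0=0$ therefore gives $|a_k|\le C\sqrt\Delta$ for all $k$. Otherwise the same bound follows from $|a_k|\le1$. Hence $\Delta\ge c\|a\|^2$, which proves the first inequality in (B5).

The reflection $l\mapsto K-l$ of the states preserves log-concavity. It replaces $a_k$, $z_k$ and $P_k/\pi_k$ by $-a_{K+1-k}$, $-z_{K+1-k}$ and $P_{K-k}/\pi_{K-k}$. The first inequality for the reflected distributions is the second inequality in (B5).

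### 5. The storage function

Consider a cycle with $0<\bar r<1$. Every period allows steps in both directions, so its periodic solution has all $P_l(t)>0$. Let

$$V=\sum_k U_k^*(a_k)/\phi_k .$$

Since $(U_k^*)'(a_k)=z_k$, Eqs. (B1) and (B5) give

$$\dot V\le\frac{K}{s(1-s)}\,(r-s)(J-g)-c\|a\|^2 .$$

Averaging over a period yields $D\ge c\langle\|a\|^2\rangle$. Averaging (B1) for $k=1$ yields $|\bar r-s|\le C\langle\|a\|\rangle$. Hence $D\ge c(\bar r-s)^2$.

The cycles with $\bar r=0$ and $\bar r=1$ have $D=sg>0$ and $D=(1-s)(1-g)>0$. This completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

### 1. The memory curve must be positive definite

The vector $PB$ has zero sum for every distribution $P$. By (A1), $F$ and its derivatives decay exponentially, and the periodic solution of Eq. (2) satisfies

$$P(t)-\pi=\int_0^\infty[r(t-\tau)-s]\,P(t-\tau)B\,e^{\tau W_s}\,d\tau .$$

Take $r=s+a\cos\omega t$, with $\omega>0$ and small $a$. Then $P-\pi=O(a)$. Substituting this on the right side gives

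$$D=\tfrac12a^2\hat F(\omega)+O(a^3),\qquad \hat F(\omega)=\int_0^\infty F(t)\cos\omega t\,dt .$$

Passivity therefore implies $\hat F\ge0$, and part (a) follows from Theorem 1.

If $\hat F\ge0$, Fourier inversion gives

$$F(0)-F(t)=\frac2\pi\int_0^\infty(1-\cos\omega t)\hat F(\omega)\,d\omega,$$

where, in this formula only, $\pi$ is the number. Suppose that also $F'(0)=F''(0)=0$. Dividing by $t^2$ and applying Fatou's lemma as $t\to0$ gives $\int\omega^2\hat F=0$, so $F\equiv0$. Hence a synapse with $F(0)\ne0$ and $F'(0)=F''(0)=0$ is not passive.

### 2. Six serial states fail

For the serial synapse, $\pi_k\propto\gamma^k$ with $\gamma=s/(1-s)$. At every interior state,

$$(\pi W^+)_k=\pi_{k-1}-\pi_k=(\gamma^{-1}-1)\pi_k .$$

Moreover, $\pi W_s=0$ implies $\pi B=\pi W^+/(1-s)$. Thus $\pi B$ is a multiple of $\pi$ plus a vector supported on the two end states.

Using $\pi W_s=0$ again, $F'(0)$ and $F''(0)$ are linear combinations of the values of $W_sw$ and $W_s^2w$ at the end states. For $d\ge3$ these values vanish, because $w$ is constant on the three lowest states and on the three highest. On the other hand, $F(0)=\pi_{d-1}+\pi_d>0$. The synapse is therefore not passive.

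### 3. Four serial states succeed

Two states are covered by Theorem 2. For four states and $g=1/2$, we have $s=1/2$ and $\pi$ is uniform. Put $u=2r-1$, and let $a_k$ be the tails defined in Appendix B, with $a_0=a_4=0$. Then

$$\dot a_k=\tfrac12(a_{k-1}+a_{k+1})-a_k+\tfrac u2(a_{k-1}-a_{k+1})+\tfrac u4 .$$

In the variables $x=a_2=J-g$, $y=a_1+a_3-2a_2$ and $z=a_1-a_3$, this reads

$$\dot x=\tfrac12y+\tfrac12uz+\tfrac14u,\qquad \dot y=-x-2y-uz,\qquad \dot z=-z-ux .$$

For $V=2x^2+y^2+z^2$ and $|u|\le1$ we find

$$\dot V=ux-4y^2-2z^2-2uyz\le ux-3y^2-z^2 .$$

Hence $D=\frac12\langle ux\rangle\ge\frac12\langle3y^2+z^2\rangle$. Averaging the equation for $x$ gives $\bar r-s=-\langle y+uz\rangle$. By the Cauchy-Schwarz inequality, $(\bar r-s)^2\le\frac43\langle3y^2+z^2\rangle$. Therefore $D\ge\frac38(\bar r-s)^2$, which completes part (b).

### 4. Three equally spaced levels can fail

By the reflection symmetry of this synapse we may assume $g<1/2$. The equilibrium of $W_r$ is proportional to $(1,b\gamma,\gamma^2)$, with $\gamma=r/(1-r)$. As $b\to0$, the balance point therefore tends to the solution $s_0$ of

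$$\frac{s_0^2}{s_0^2+(1-s_0)^2}=g,$$

and $g<s_0<1/2$. Fix $r_0\in(g,s_0)$. Consider the cycle of period $T=b^{-1/2}$ with $r=1$ on $[0,r_0T)$ and $r=0$ on the rest of the period. Its periodic solution satisfies

$$\dot P_1=b[rP_0+(1-r)P_2]-P_1,\qquad \dot P_2=rP_1-b(1-r)P_2 .$$

Thus $P_1\le b$ and $|\dot P_2|\le b$. With $x=P_2(0)$, it follows that $P_2=x+O(\sqrt b)$ and $P_0=1-x+O(\sqrt b)$ throughout the period.

To determine $x$, let $\nu(t)=\int_0^\infty e^{-\tau}r(t+\tau)\,d\tau$. Then $\dot\nu=\nu-r$ and $\langle|\nu-r|\rangle\le2/T$. A direct calculation gives

$$\frac{d}{dt}(P_2+\nu P_1)=b\,\big[r\nu P_0-(1-r)(1-\nu)P_2\big].$$

The left side averages to zero. Since $r^2=r$, we get $r_0(1-x)=(1-r_0)x+O(\sqrt b)$, that is, $x=r_0+O(\sqrt b)$. Consequently $J=r_0+O(\sqrt b)$, and

$$D\to(r_0-s_0)(r_0-g)<0\qquad\text{as }b\to0 .$$

The synapse is not passive for small $b$.

Finally, for any equally spaced ladder and any column vector $v$, detailed balance gives

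$$\pi Bv=\frac{1}{s(1-s)}\sum_k\phi_k(v_k-v_{k-1})=\frac{K}{s(1-s)}\,(w,-W_sv)_\pi,$$

where $(\cdot,\cdot)_\pi$ is the scalar product weighted by $\pi$. The operator $-W_s$ is self-adjoint and nonnegative for this product. Taking $v=e^{tW_s}w$ shows that $F$ is a sum of decaying exponentials with nonnegative coefficients. Hence $\hat F\ge0$, which completes part (c). ∎

---

[1] H. D. Block, Rev. Mod. Phys. **34**, 123 (1962).

[2] D. J. Amit and S. Fusi, Neural Comput. **6**, 957 (1994).

[3] W. Senn and S. Fusi, Neural Comput. **17**, 2106 (2005).

[4] W. Senn and S. Fusi, Phys. Rev. E **71**, 061907 (2005).

[5] S. Fusi and L. F. Abbott, Nat. Neurosci. **10**, 485 (2007).

[6] S. Fusi, P. J. Drew, and L. F. Abbott, Neuron **45**, 599 (2005).

[7] C. Leibold and R. Kempter, Cereb. Cortex **18**, 67 (2008).

[8] S. Lahiri and S. Ganguli, in *Advances in Neural Information Processing Systems*, Vol. 26 (2013).

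[9] C. Baldassi, A. Braunstein, N. Brunel, and R. Zecchina, Proc. Natl. Acad. Sci. U.S.A. **104**, 11079 (2007).

[10] J. C. Willems, Arch. Ration. Mech. Anal. **45**, 321 (1972).

[11] Y. K. Cheung and G. Piliouras, arXiv:2106.04748.

[12] M. A. Mabrok and J. S. Shamma, arXiv:1609.04952.

[13] H. Abdelraouf, V. Gupta, and J. S. Shamma, arXiv:2608.15308.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures* (Birkhäuser, Basel, 2005).

[15] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963). We use the following form: the average of $N$ independent variables, each confined to an interval of length 1, exceeds its mean by $\zeta$ with probability at most $e^{-2\zeta^2N}$.
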